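\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks[1]

\begin{document}
\title{Scale-invariant Multi-resolution Quantization\\ on Finite Input Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li constructed asymptotically scale-invariant centered multi-resolution quantizers whose limiting cell size distribution is within $\epsilon$ of the optimal, log-uniform one. On input ranges of $L$ quantization steps, their worst-case distance from the limit is at least of order $1/\log L$. We construct quantizers with the same guarantees for which this distance is $O_\epsilon((\log L)^8/L)$, uniformly over the step and the position of the range. The rate is optimal up to the logarithmic factor, and the dependence on $\epsilon$ is optimal up to a constant in the exponent. We also determine the cost in rate of working on finite ranges. Among asymptotically scale-invariant centered quantizers with cells no longer than the step, the least excess log-rate needed to be within $\eta$ of the log-uniform distribution on every range of at least $L$ steps is $(\log_2\log_2e-1/2+O(\eta)+o(1))/\ln L$ as $L\to\infty$. Our converse proves Li's conjecture that no asymptotically scale-invariant centered quantizer attains the log-uniform distribution exactly.
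\end{abstract}

\section{Introduction}

In a multi-resolution quantizer (MRQ), the partitions of the real line used at different steps $s$ are nested. A finely quantized number can then be coarsened by a relay that never sees the original, with the same outcome as if the coarse quantizer had been applied directly. The simplest example halves every cell whenever $s$ passes a power of $2$, so its performance depends strongly on where $s$ lies between two such powers.

Li \cite{li} removed this dependence in the limit of long input ranges. The biased binary MRQ (BBMRQ) of that paper splits every cell longer than $s$ in a fixed proportion $\alpha:1-\alpha$. For suitable $\alpha$, the length of the cell containing a uniform input, divided by $s$, has a limiting cdf $\Fb$ that does not depend on $s$. The main theorem \cite[Theorem 8]{li} states that $\Fb$ can be supported on $[1/2-\epsilon,1]$ and lie within L\'evy distance $\epsilon$ of
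\[
F_*(x):=\min\{\max\{1+\log_2x,\,0\},\,1\}.
\]
This log-uniform cdf meets the lower bound of \cite[Corollary 11]{li} on the tradeoff between rate and error. Li conjectured that it cannot be attained exactly \cite[Conjecture 12]{li}.

Consider now an input that is uniform on an interval of length $Ls$, where an adversary picks both the step $s$ and the position of the interval. The limit $\Fb$ describes the performance only if $L$ is large enough. For the BBMRQ the approach to the limit is very slow: the worst-case distance is at least of order $1/\log L$ (Proposition \ref{prop:slow}).

In this paper we strengthen Li's theorem so that it covers finite ranges, and we prove matching converses. All statements concern asymptotically scale-invariant centered MRQs with finite log-rate.
\begin{itemize}
\item For $0<\epsilon\le\delta\le1/40$, we construct an MRQ with cell lengths in $((1/2-\delta)s,s]$ and with $\Fb$ within $\epsilon$ of $F_*$. On every range of length at least $Ls$, $L\ge2$, its cell size cdf is within $2^{O(1/(\epsilon\delta))}(\log L)^8/L$ of $\Fb$ (Theorem \ref{thm:main}). Neither the power of $L$ nor the order $1/(\epsilon\delta)$ of the exponent can be improved (Proposition \ref{prop:slow} and Corollary \ref{cor:prefactor}).
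\item Suppose that $\Fb(1)=1$ and that the cell size cdf must be within $\eta$ of $F_*$ on all such ranges. For fixed $\eta$ and $L\to\infty$, the least possible excess of the log-rate over that of $F_*$ is $(\kappa+O(\eta)+o(1))/\ln L$ (Theorem \ref{thm:sharp}), where
\[
\kappa:=\log_2\log_2e-\tfrac12=0.0287\ldots.
\]
For fixed $\eta\le1/20$, the least gap to Li's bound for the $L^p$ error is also of order $1/\log L$ (Corollary \ref{cor:lp}).
\item Li's conjecture is true (Corollary \ref{cor:conj}).
\end{itemize}
Our construction is an existence proof. Unlike the BBMRQ, it does not come with a simple encoder.

Section \ref{sec:mrq} recalls the definitions, and Section \ref{sec:quant} introduces the measures of performance on finite ranges. Section \ref{sec:constr} states the two main theorems and gives the construction. Section \ref{sec:converse} proves the lower bounds.

\subsection{Previous Work}

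Successive refinement was studied in rate-distortion theory by Equitz and Cover \cite{ec}. The design of scalar MRQs with finitely many resolutions is treated, for example, in \cite{brunk,dw,sw}. Our setting is that of Li \cite{li}, which is the closest earlier work. We know of no later improvement of its main theorem.

Nested partitions of a circle go back to de Bruijn and Erd\H{o}s \cite{dbe}. The gaps of their sequence $\log_2(2n-1)\bmod1$, divided by the longest gap, have limiting cell size cdf $F_*$ on the whole circle. This fails on short arcs, where the gaps are nearly equal. Finite-horizon versions of their problem are studied in \cite{bbfj}. Cl\'ement and Steinerberger \cite{cs} and Korsky \cite{korsky} determined how evenly the sums of consecutive gaps can be balanced. Those results control the number of cells in a window, whereas we need the distribution of their lengths. The splitting rule of the BBMRQ is that of Kakutani \cite{kak}; see \cite{di,ss} for discrepancy estimates for such rules.

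We borrow several tools. Lemma \ref{lem:mixer} combines a discrete form of Bass's Skorokhod embedding \cite{bass} with a theorem of Wang and Wang on complete mixability \cite{ww}. Lemma \ref{lem:round} applies the rounding argument of Beck and Fiala \cite{bf}, with several choices per item as in \cite{ds}, to dyadic boxes as in \cite{beck}. The link between the redundancy of a prefix code and the fractional parts of the log-probabilities, which we use in Theorem \ref{thm:kraft}, is familiar from the analysis of Huffman codes \cite{szp}.

\section{Multi-resolution Quantizer\label{sec:mrq}}

We write $\log$ for $\log_2$, $|A|$ for Lebesgue measure, and $\|\cdot\|$ for the supremum norm. For two cdfs, $\|F-G\|$ is at least their L\'evy distance $d_{\mathrm L}(F,G)$, and $|\int\varphi\dd F-\int\varphi\dd G|$ is at most $\|F-G\|$ times the total variation of $\varphi$. The following definitions restate those of \cite{li}.

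\begin{defn}
A \emph{centered quantizer} partitions $\mathbb R$ into countably many bounded intervals, called \emph{cells}, and maps each cell to its midpoint. A family $\{Q_s\}_{s>0}$ of centered quantizers is a \emph{centered MRQ} if $Q_{s_2}\circ Q_{s_1}=Q_{s_2}$ whenever $s_2\ge s_1$. Equivalently, each cell of $Q_{s_1}$ lies in a cell of $Q_{s_2}$.
\end{defn}

\begin{defn}
For a bounded interval $I$ of positive length, the normalized \emph{cell size cdf} is
\[
F_{s,I}(x):=\frac{\big|\{y\in I:\ |I\cap Q_s^{-1}(Q_s(y))|\le xs\}\big|}{|I|}.
\]
The MRQ is \emph{asymptotically scale-invariant} if there is a cdf $\Fb$ such that, for each $s>0$, $\sup_{|I|\ge l}d_{\mathrm L}(F_{s,I},\Fb)\to0$ as $l\to\infty$. We call an MRQ \emph{admissible} if it is centered, is asymptotically scale-invariant, and satisfies $\int x^{-1}\dd\Fb(x)<\infty$.
\end{defn}

By \cite[Theorem 10]{li}, the cdf $\Fb$ of an admissible MRQ has a density $\bar f$, and
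\begin{equation}
\bar f(y)\le\int x^{-1}(1+\one\{x>y\})\dd\Fb(x)\qquad\text{for almost all }y>0.\label{eq:li}
\end{equation}
In particular $\Fb$ is Lipschitz, so $d_{\mathrm L}(F,\Fb)$ and $\|F-\Fb\|$ agree up to a constant factor.

\section{Quantities of Interest\label{sec:quant}}

The log-rate of $Q_1$ is $R_0:=\log\int x^{-1}\dd\Fb$. For $p>0$, its asymptotic $L^p$ error is a constant multiple of $\int x^p\dd\Fb$ \cite[Proposition 7]{li}. We measure both against their values for $F_*$.

\begin{defn}
For an admissible MRQ, the \emph{excess log-rate} and the \emph{$L^p$ gap} are
\[
\rho:=R_0-\log\log e,\qquad
\Delta_p:=\rho+\frac1p\log\frac{p\int x^p\dd\Fb}{(1-2^{-p})\log e}.
\]
The \emph{deviation} at length $L$ is
\[
D(L):=\sup_{s>0}\ \sup_{|I|\ge Ls}\|F_{s,I}-\Fb\|.
\]
The MRQ is \emph{$(L,\eta)$-settled} if $\|F_{s,I}-F_*\|\le\eta$ for all $s>0$ and all $I$ with $|I|\ge Ls$.
\end{defn}

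In this notation, \cite[Corollary 11]{li} says that $\Delta_p\ge0$. The quantity $\rho$ plays the same role under the constraint $\Fb(1)=1$ on the cell lengths. We begin with two simple lower bounds on the deviation.

\begin{prop}\label{prop:slow}
Every admissible MRQ has $\liminf_{L\to\infty}L\,D(L)>0$. Every admissible BBMRQ with $1/2<\alpha<1$ has $D(L)\ge c_\alpha/\log L$ for all $L\ge2$, where $c_\alpha>0$.
\end{prop}
\begin{IEEEproof}
Since $\Fb$ is continuous, $\|F_{s,I}-\Fb\|$ is at least half of the largest jump of $F_{s,I}$. If $I$ has length $L$ and contains a fixed cell of $Q_1$ of length $\ell>0$, then $F_{1,I}$ has a jump of at least $\ell/L$.

For the BBMRQ take $I=[0,1)$ and $s=1/L$. Then $I$ is a union of cells with lengths of the form $\alpha^i(1-\alpha)^j\in((1-\alpha)s,s]$, where $i,j\ge0$ are integers. Here $i=O_\alpha(\log L)$, and $i$ determines $j$. So $F_{s,I}$ consists of $O_\alpha(\log L)$ jumps.
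\end{IEEEproof}

\section{Intermittently Mixed Multi-resolution Quantizer\label{sec:constr}}

The following theorem is our main result. The case $\delta=\epsilon$, without \eqref{eq:main}, already contains \cite[Theorem 8]{li}.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $0<\epsilon\le\delta\le1/40$, some admissible MRQ has the following properties. Every cell of $Q_s$ has length in $((1/2-\delta)s,s]$, we have $\|\Fb-F_*\|<\epsilon$, and
\begin{equation}
D(L)\le2^{C/(\epsilon\delta)}\,\frac{(\log L)^8}{L}\qquad\text{for all }L\ge2.\label{eq:main}
\end{equation}
\end{thm}

With other parameters, the same construction achieves the best leading constant in the excess log-rate as $\eta\to0$.

\begin{thm}\label{thm:sharp}
Let $\rho^*(L,\eta)$ be the infimum of $\rho$ over the admissible $(L,\eta)$-settled MRQs with $\Fb(1)=1$. For every $\eta>0$,
\[
\kappa-\frac\eta2\ \le\ \liminf_{L\to\infty}\rho^*(L,\eta)\ln L\ \le\ \limsup_{L\to\infty}\rho^*(L,\eta)\ln L\ \le\ \kappa .
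\]
The upper bound is achieved by MRQs in which every cell of $Q_s$ has length at most $s$.
\end{thm}

Define the \emph{height} of an interval $A$ as $h(A):=-\log|A|$. Exact halving wastes no rate, but it preserves the height modulo $1$, which $F_*$ requires to be uniform. We therefore halve most of the time, and occasionally insert a finite random tree that makes the height exactly uniform modulo $1$. The insertions follow a random schedule with constant intensity and finite memory. As a result, the expected cell size cdf equals its limit after finitely many levels. We then fix the random choices so that every interval stays close to this expectation.

\subsection{The Mixer}

Fix an integer $n\ge256$, and put $m:=n+2$ and $\gamma:=4/\sqrt n\le1/4$. A \emph{splitting tree} is a binary tree of half-open intervals in which the two children of a node partition it.

We use the following theorem of Wang and Wang \cite{ww}. Suppose a distribution has a monotone density on $[c,d]$, is concentrated there, and has mean in $[c+(d-c)/k,\ d-(d-c)/k]$. Then there are $k$ random variables, each with this distribution, whose sum is constant.

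\begin{lem}\label{lem:mixer}
There is a random splitting tree $\Gamma$ with root $[0,1)$ and all leaves at depth $m$, called the \emph{mixer}, with the following properties.
\begin{enumerate}
\item Each child takes a fraction in $[1/2-n^{-1/2},\,1/2+n^{-1/2}]$ of its parent.
\item The height of the leaf containing an independent uniform point is uniform on an interval of length $1$ with midpoint $m-\kappa$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $a:=(\log e)/2$, and let $\nu$ have density $2a/w^2$ on $[a,2a]$. This is a probability distribution with mean $1$. Cut $[a,2a]$ into consecutive intervals $J_0,\ldots,J_n$ with $\nu(J_k)=\binom nk2^{-n}\le n^{-1/2}$. The density is at least $1/(2a)$, so $|J_k|\le2a/\sqrt n$.

On $J_k=[c,d]$ the conditional density is $cd/((d-c)w^2)$. It is monotone and at least $1/(2(d-c))$. Hence the conditional mean $\mu_k$ is at distance at least $(d-c)/4$ from both ends. By the quoted theorem there are four variables $W_{k,e}\in J_k$, $e\in\{0,1\}^2$, each with law $\nu(\cdot\,|J_k)$, whose average is $\mu_k$. We discard the null set on which this fails.

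For $v\in\{0,1\}^m$ put $W(v):=W_{v_1+\cdots+v_n,\,(v_{n+1},v_{n+2})}$, and give leaf $v$ the length $2^{-m}W(v)$. These lengths add up to $\sum_k\nu(J_k)\mu_k=1$, so placing the leaves in lexicographic order defines $\Gamma$.

Changing one bit of $v$ changes $W(v)$ by at most $4a/\sqrt n$. The lengths of two siblings are therefore proportional to averages $w,w'\ge a$ of $W$ with $|w-w'|\le4a/\sqrt n$. Their fractions differ from $1/2$ by $|w-w'|/(2(w+w'))\le n^{-1/2}$.

Finally, $\E\sum_v2^{-m}W(v)\varphi(W(v))=\int w\varphi(w)\,\nu(\mathrm dw)$ for bounded measurable $\varphi$. So at the leaf containing a uniform point, $W$ has density $2a/w$. Thus $\log W$ is uniform on $[\log a,\log a+1]$, whose midpoint is $\kappa$. The height of that leaf is $m-\log W$.
\end{IEEEproof}

For $0\le k\le m$, let $S_k$ be the height of the depth-$k$ node of $\Gamma$ containing the uniform point. Extend the sequence to all $k\in\mathbb Z$ by unit steps. Since $-\log(1-x)\le2x$ for $0\le x\le1/2$, and the two fractions of a split add up to $1$,
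\begin{equation}
|S_k-S_{k-1}-1|\le\gamma,\qquad \E\,2^{S_k-S_{k-1}}=2,\qquad \E S_m=m-\kappa.\label{eq:steps}
\end{equation}
Let $Y$ be uniform on $[0,1)$ and independent of $(S_k)$. For real $u$, define the overshoot
\[
O_u:=\min\{Y+S_k-u:\ Y+S_k\ge u\},
\]
and let $F^u$ be the cdf of $2^{-O_u}$. This will be the cell size cdf seen while a mixer is in progress.

\begin{lem}\label{lem:over}
We have $F^u=F_*$ for $u\notin(0,m+2)$, and $\|F^u-F_*\|\le4\gamma$ for all $u$. Moreover,
\begin{equation}
\int_0^{m+2}\big(\E\,2^{O_u}-\log e\big)\dd u=\kappa\log e.\label{eq:cost}
\end{equation}
\end{lem}
\begin{IEEEproof}
We have $0\le Y+S_0$ and $Y+S_m<m+2$. So a level $u\notin(0,m+2)$ is reached by a unit step from the part of the sequence with $k\le0$ or $k\ge m$, and $O_u$ is uniform on $[0,1)$.

For the second claim, condition on $(S_k)$ and let $0\le z\le1$. The probability that $O_u<z$ is the measure of
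\[
(u-1,u]\cap\bigcup_k\,(S_k-z,S_k].
\]
Let $S_l$ be the first term above $u-1$. Only $S_l,S_{l+1},S_{l+2}$ contribute. Moving the last two to $S_l+1$ and $S_l+2$ changes the measure by at most $3\gamma$. Including the other points of $S_l+\mathbb Z$ adds at most $\gamma$, because $S_l-1\le u-1+\gamma$. The measure is then exactly $z$. The case $z>1$ follows by monotonicity.

For \eqref{eq:cost}, let $\psi(z):=\int_0^z(2^v-\log e)\dd v=(2^z-1-z)\log e$. Integrating over one step at a time and using $\psi(1)=0$,
\[
\int_0^{m+2}(2^{O_u}-\log e)\dd u=\psi(O_0)+\sum_{k=1}^m\psi(S_k-S_{k-1})-\psi(O_{m+2}).
\]
The variables $O_0$ and $O_{m+2}$ have the same law. By \eqref{eq:steps}, the sum has mean $(m-\E S_m)\log e=\kappa\log e$.
\end{IEEEproof}

\subsection{A Random Tree with Finite Memory}

Fix an integer $b\ge2$. Let $H$ be the cdf of a sum of $b$ independent uniform variables on $[0,1]$, and put $\beta:=\sup_x(H(x+1)-H(x))$. Then $\beta=3/4$ for $b=2$, $\beta$ is non-increasing in $b$, and $\beta\to0$ as $b\to\infty$ by the central limit theorem. Fix an integer $r$ with
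\begin{equation}
(1-\beta)r\ge m+2,\label{eq:r}
\end{equation}
and set
\[
T_0:=(1+\beta)r+m+2,\qquad T:=(b+2)r\ge T_0.
\]

Let $\omega_j=(\Gamma_j,U_j)$ for $j\in\mathbb Z$, where the $\Gamma_j$ are copies of the mixer, the $U_j$ are uniform on $[0,1]$, and all of them are independent. Define the schedule
\[
\theta_i:=r\big(i+H(U_{r(i-1)}+\cdots+U_{r(i-b)})\big),\qquad i\ge0.
\]
Each $\theta_i$ is uniform on $[ri,r(i+1)]$. Consecutive arguments of $H$ differ by at most $1$, so
\[
m+2\le(1-\beta)r\le\theta_{i+1}-\theta_i\le(1+\beta)r.
\]

\begin{defn}
The infinite splitting tree $\mathcal T(\omega)$ has root $[0,1)$ and is grown as follows. On each branch, for $i=0,1,\ldots$ in turn, halve until a node $A$ with $h(A)\ge\theta_i$ is reached. Attach a scaled copy of $\Gamma_{\lfloor h(A)\rfloor}$ at $A$, and continue from its leaves with $i+1$.
\end{defn}

By induction, the $i$th mixer on a branch has root height in $[\theta_i,\theta_i+1)$ and leaf heights below $\theta_i+m+2\le\theta_{i+1}$.

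For $t\ge0$, the \emph{cells at time $t$} of a splitting tree are the nodes $A$ with $h(A^-)<t\le h(A)$. Here $A^-$ is the parent of $A$, and $h(A^-):=-1$ for the root. Time $t$ corresponds to the step $s=2^{-t}$.

For an integer $j\ge0$, the past $\omega_{<j}$ determines every $\theta_i$ with $ri\le j$, and the other $\theta_i$ exceed $j$. It therefore determines the splits of all nodes of height less than $j$, and hence the cells at all times $t\le j$.

\begin{lem}\label{lem:forget}
Fix an integer $j\ge0$, a value of $\omega_{<j}$, and a cell $A$ at time $j$. Let $\omega_{\ge j}$ be random, and let $X$ be an independent uniform point of $A$. Let $G_t$ be the cdf of $2^t$ times the length of the cell containing $X$ at time $t$. If $t\ge j+T_0$, then $\|G_t-F_*\|\le4\gamma$. If $t\ge j+T$, then $G_t$ equals
\begin{equation}
\Fb:=F_*+\frac1r\int_0^{m+2}(F^u-F_*)\dd u.\label{eq:Fbar}
\end{equation}
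\end{lem}
\begin{IEEEproof}
Condition on all the $U_k$. Let $i_0$ be the first index with $\theta_{i_0}\ge j$. Then $\theta_{i_0}\le j+(1+\beta)r$, so $t\ge j+T_0$ implies $t\ge\theta_{i_0}+m+2$.

For $i\ge i_0$, the root $B$ of the $i$th mixer on the branch of $X$ has height at least $j$, so $B\subseteq A$. The earlier mixers on this branch use indices smaller than $\lfloor h(B)\rfloor$. Hence, given $B$, the point $X$ is uniform on $B$, and the tree attached at $B$ is an independent mixer. By Lemma \ref{lem:mixer}, the leaf of this mixer that contains $X$ has uniform height modulo $1$. Halving preserves this property. So for $i>i_0$ the root height is uniform on $[\theta_i,\theta_i+1)$.

There are now two cases. If $\theta_i<t<\theta_i+m+2$ for some $i$, then $i>i_0$, and the conditional cdf is $F^{t-\theta_i}$. Otherwise $\theta_i+m+2\le t\le\theta_{i+1}$ for some $i\ge i_0$. The cell then arises from a leaf of the $i$th mixer by halving, and the conditional cdf is $F_*$. In both cases it equals
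\[
F_*+\sum_{i\ge0}\big(F^{t-\theta_i}-F_*\big),
\]
where at most one term of the sum is nonzero. Lemma \ref{lem:over} gives the first claim.

Let $t\ge j+T$. The $i$th term vanishes unless $r(i+1)>t-m-2$, and this inequality implies $r(i-b)>j$. For such $i$, $\theta_i$ is independent of $\omega_{<j}$, so it is still uniform on $[ri,r(i+1)]$. These intervals cover $(t-m-2,\infty)$ without overlap. Taking expectations term by term gives \eqref{eq:Fbar}.
\end{IEEEproof}

By Lemma \ref{lem:over}, the cdf \eqref{eq:Fbar} satisfies
\begin{equation}
\|\Fb-F_*\|\le\frac{4\gamma(m+2)}r,\qquad \int x^{-1}\dd\Fb=\Big(1+\frac\kappa r\Big)\log e.\label{eq:limit}
\end{equation}

\subsection{Removing the Randomness}

Different cells will use different values of $\omega_j$. They are selected by the next lemma, whose bound depends on the length of a run but not on the total number $N$.

\begin{lem}\label{lem:round}
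Let $M_1,\ldots,M_N$ be random measures on $\mathbb R^2$, each of total mass at most $1$. One can select a realization $M_i^\circ$ of each so that, for every run $J$ of $q\ge1$ consecutive indices and every quadrant $R=(-\infty,u)\times[v,\infty)$,
\[
\Big|\sum_{i\in J}\big(M_i^\circ(R)-\E M_i(R)\big)\Big|\le4(\log q+2)^7.
\]
\end{lem}
\begin{IEEEproof}
A \emph{block of order $k$} is a set $B=\{l2^k+1,\ldots,(l+1)2^k\}\subseteq\{1,\ldots,N\}$. Its mean measure $\sum_{i\in B}\E M_i$ has mass at most $2^k$. Cut each axis at quantiles of the corresponding marginal. This gives at most $2^{k+1}$ consecutive pieces, each a single point or an open interval of marginal mass at most $1$. Pad with empty pieces to get exactly $2^{k+1}$, and group the pieces dyadically on $k+2$ levels. A \emph{box} of $B$ is a product of two such groups. Every point of the plane lies in $(k+2)^2$ boxes of $B$.

Let $z_i$ be the random vector with one coordinate for each block $B$ and each box $P$ of $B$, equal to $(k+2)^{-4}M_i(P)\one\{i\in B\}$, where $k$ is the order of $B$. It is nonnegative, and $\|z_i\|_1\le\sum_{k\ge0}(k+2)^{-2}<1$. The dimension is finite, so $\E z_i$ is a finite convex combination $\sum_lp_{il}z_{il}$ of realizations of $z_i$.

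We round the weights $p_{il}$ to $0$ or $1$. Call a weight \emph{free} if it lies in $(0,1)$, and suppose there are $f>0$ free weights. An index $i$ with a free weight has at least two, so there are at most $f/2$ such indices. Call a coordinate \emph{heavy} if the vectors $z_{il}$ with free weights add up to more than $2$ in it. Fewer than $f/2$ coordinates are heavy. Thus some nonzero change of the free weights preserves every sum $\sum_lp_{il}$ and every heavy coordinate of $\sum_{i,l}p_{il}z_{il}$. Move in this direction until a weight reaches $0$ or $1$, and repeat. Once a coordinate is not heavy, its total further change is at most $2$. At the end, one realization is selected for each $i$, and every box of a block of order $k$ has error at most $2(k+2)^4$.

For such a block, a quadrant is a disjoint union of at most $(k+1)^2$ boxes and a remainder. The remainder lies in at most two strips, each of which is a box of mean mass at most $1$. Both its mean mass and its selected mass therefore lie in $[0,\,2+4(k+2)^4]$. So the error of the quadrant on the block is at most $2(k+2)^6$. Finally, $J$ is a disjoint union of blocks, with at most two of each order $k\le\log q$.
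\end{IEEEproof}

We now build a deterministic splitting tree $\mathcal T^\circ$ of $[0,1)$ in stages $j=0,1,\ldots$. Before stage $j$, every cell $A$ at time $j$ carries a \emph{label} $\sigma_A$. This is a value of $\omega_{<j}$ for which $A$ is a cell of $\mathcal T(\omega)$ at time $j$. The root gets an arbitrary label. Define the random measure
\[
M_A:=\E\Big[\sum_B|B|\,\delta_{(h(B^-),\,h(B))}\ \Big|\ \omega_{<j}=\sigma_A,\ \omega_j\Big],
\]
where $\delta_{(u,v)}$ is a unit point mass and $B$ ranges over the nodes of $\mathcal T(\omega)$ with $B\subseteq A$ and $h(B^-)<j+T+1$. The expectation integrates out $\omega_{>j}$, so $M_A$ is a function of $\omega_j$. Heights grow by at least $3/4$ per level, so each branch has at most $2T$ such nodes. Hence $M_A$ has mass at most $2T2^{-j}$.

Apply Lemma \ref{lem:round} to the measures $M_A/(2T2^{-j})$, ordered from left to right. This selects a value of $\omega_j$ for each $A$, which we append to $\sigma_A$. The extended label determines the splits inside $A$ up to time $j+1$, and the resulting cells inherit it. This completes stage $j$.

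\begin{defn}
Form a tree on $\mathbb R$ by halving the intervals $[0,2^k)$ and $[-2^k,0)$ for all $k\in\mathbb Z$, and attaching a scaled copy of $\mathcal T^\circ$ at each $[2^k,2^{k+1})$ and each $[-2^{k+1},-2^k)$. The \emph{intermittently mixed MRQ} with parameters $(n,b,r)$ maps $x$, at step $s$, to the midpoint of the longest node that contains $x$ and has length at most $s$.
\end{defn}

\begin{prop}\label{prop:constr}
The intermittently mixed MRQ is admissible, with limit \eqref{eq:Fbar} and $2^\rho=1+\kappa/r$. The cells of $Q_s$ have lengths in $((1/2-n^{-1/2})s,s]$. For an absolute constant $C_1$, all $s>0$, all $L\ge2$ and all $I$ with $|I|\ge Ls$,
\begin{align}
\|F_{s,I}-\Fb\|&\le C_1T\,2^{T}(\log L)^8/L,\label{eq:dev}\\
\|F_{s,I}-F_*\|&\le4\gamma+C_1T\,2^{T_0}(\log L)^8/L.\label{eq:settle}
\end{align}
\end{prop}
\begin{IEEEproof}
The partitions are nested, so this is a centered MRQ. Every split is a halving or a split of a mixer, and the parent of a cell is longer than $s$. This gives the bounds on the cell lengths. By \eqref{eq:limit}, it remains to prove \eqref{eq:dev} and \eqref{eq:settle}. Put $\tau:=T$ for the first and $\tau:=T_0$ for the second. It suffices to compare the cdfs at a point $x\in(0,1]$.

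First consider $\mathcal T^\circ$ at step $s=2^{-t}$, where $t\ge\tau$. Let $j_0:=\lfloor t-\tau\rfloor$, and let $I'$ be a union of consecutive cells at time $j_0$ with $|I'|\le Ls$. Put $R:=(-\infty,t)\times[t-\log x,\infty)$. For $j_0\le j\le\lfloor t\rfloor$ define
\[
\Phi_j:=\sum_A\E M_A(R),\qquad \Phi_j^\circ:=\sum_AM_A^\circ(R),
\]
where $A$ ranges over the cells in $I'$ at time $j$, and $M_A^\circ$ is the selected realization.

Since $j\le t\le j+T+1$, the number $M_A(R)$ is the conditional expectation of the total length of the time-$t$ cells in $A$ that have length at most $xs$. This has three consequences.
\begin{itemize}
\item For $j<\lfloor t\rfloor$ we have $\Phi_j^\circ=\Phi_{j+1}$.
\item $\Phi^\circ_{\lfloor t\rfloor}$ is the actual total length of such cells of $\mathcal T^\circ$ in $I'$.
\item By Lemma \ref{lem:forget}, $\Phi_{j_0}=|I'|\Fb(x)$ if $\tau=T$, and $\big|\Phi_{j_0}-|I'|F_*(x)\big|\le4\gamma|I'|$ if $\tau=T_0$.
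\end{itemize}
Cells at time $j\le t$ are longer than $s/4$, so $I'$ contains at most $4L$ of them. By Lemma \ref{lem:round} and $2^{-j_0}\le2^{\tau+1}s$,
\begin{equation}
|\Phi^\circ_{\lfloor t\rfloor}-\Phi_{j_0}|\le\sum_{j\ge j_0}8T2^{-j}(\log L+4)^7\le32\,T\,2^\tau s\,(\log L+4)^7.\label{eq:tele}
\end{equation}
Any subinterval of $[0,1)$ of length at most $Ls$ consists of such a set $I'$, possibly empty, and a remainder of length at most $2^{\tau+2}s$. This is also true for $t<\tau$, with $I'$ empty.

Now let $I\subset\mathbb R$ have length exactly $Ls$. The bounds just proved are unchanged when the tree and the step are scaled together. The copies of $\mathcal T^\circ$ of length at most $s$ lie in $[-2s,2s]$, and $I$ meets $O(\log L)$ other copies. Add up \eqref{eq:tele} and the remainders over these copies, and divide by $Ls$. This gives \eqref{eq:dev} and \eqref{eq:settle} for $|I|=Ls$. Longer intervals are covered by enlarging $C_1$, since $\sup_{L'\ge L}(\log L')^8/L'=O((\log L)^8/L)$ for $L\ge2$.
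\end{IEEEproof}

\subsection{Choice of Parameters}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $n=\lceil\delta^{-2}\rceil$, $b=2$ and $r=\lceil8\gamma(m+2)/\epsilon\rceil$. Since $\gamma\ge2\delta\ge2\epsilon$, condition \eqref{eq:r} holds. By \eqref{eq:limit}, $\|\Fb-F_*\|\le\epsilon/2$. Also $n^{-1/2}\le\delta$ and $T=4r=O(1/(\epsilon\delta))$. The theorem follows from Proposition \ref{prop:constr}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
The lower bound follows from Theorem \ref{thm:kraft} below. For the upper bound, fix $n\ge256$ with $4\gamma\le\eta/2$, fix $b\ge2$, and take $r=\lfloor(\log L)/(1+2\beta)\rfloor$. As $L\to\infty$, condition \eqref{eq:r} eventually holds, $T=O(\log L)$, and $2^{T_0}\le2^{m+2}L^{(1+\beta)/(1+2\beta)}$. By \eqref{eq:settle}, the MRQ is $(L,\eta)$-settled for all large $L$. Its excess log-rate satisfies
\[
\rho\ln L=\log(1+\kappa/r)\ln L\to(1+2\beta)\kappa.
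\]
Finally let $b\to\infty$, so that $\beta\to0$.
\end{IEEEproof}

\section{Converse Results\label{sec:converse}}

The lower bounds apply to general admissible MRQs. A cell may split into any number of parts, and the convergence to $\Fb$ need not be uniform in $s$.

Both arguments use the following setup. Let the MRQ be admissible and $(L,\eta)$-settled, with $L\ge1$. Fix an integer $N\ge1$ and put
\[
S:=2L,\qquad\zeta:=S^{1/N},\qquad s_i:=S\zeta^{-i}\quad(0\le i\le N).
\]
Let $I$ be the union of the cells of $Q_S$ that meet $[-K,K]$, and let $X$ be uniform on $I$. Let $A_i$ be the cell of $Q_{s_i}$ containing $X$, and put $\ell_i:=|A_i|$. Then $A_0\supseteq\cdots\supseteq A_N$, and $\ell_N>0$ almost surely. As $K\to\infty$, each $\ell_i/s_i$ converges in distribution to the continuous cdf $\Fb$.

Given $A_0$, the length $\ell_N$ has cdf $F_{1,A_0}$. Settledness also implies $\|\Fb-F_*\|\le\eta$. Therefore
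\begin{equation}
\|F_{1,A_0}-F_*\|\le\eta\ \text{ whenever }\ell_0\ge L,\qquad\lim_{K\to\infty}\PP(\ell_0<L)=\Fb(1/2)\le\eta.\label{eq:cond}
\end{equation}

The first bound views the splits between steps $S$ and $1$ as a prefix code. By \eqref{eq:cond}, the log-probabilities of its source are nearly uniform modulo $1$, which forces a redundancy of nearly $\kappa$.

\begin{thm}\label{thm:kraft}
If an admissible MRQ with $\Fb(1)=1$ is $(L,\eta)$-settled, where $L\ge1$, then
\[
(2^\rho-1)\log(2L)\ge\kappa-\eta/2.
\]
\end{thm}
\begin{IEEEproof}
Convergence in distribution does not control the number of very short cells, so we discard them first. Fix $0<a<1$. Let $\mathcal G$ be the set of points of $I$ at which $\ell_N\ge a$ and $\ell_i\le s_i$ for all $i$. It is a finite union of cells of $Q_1$. Write $o(1)$ for terms that vanish when $K\to\infty$ and then $a\to0$. We have $\PP(\mathcal G^c)\to\Fb(a)$ as $K\to\infty$, and $\Fb(a)/a\le\int_0^ax^{-1}\dd\Fb$. Hence $\PP(\mathcal G^c)/a=o(1)$.

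Call a cell \emph{retained} if it meets $\mathcal G$. Let $n_i$ be the number of retained cells of $Q_{s_i}$, divided by $|I|$. Then
\[
\E[\ell_i^{-1}\one\{\ell_i\ge a\}]-\PP(\mathcal G^c)/a\ \le\ n_i\ \le\ \E[\ell_i^{-1}\one\{\ell_i\ge a\}],
\]
so $n_i=2^{R_0}/s_i+o(1)$.

If a retained cell of $Q_{s_{i-1}}$ contains $k$ retained cells of $Q_{s_i}$, give them prefix-free binary words of length at most $k-1$. By concatenation we obtain, inside each $A_0$, a prefix code for the retained cells of $Q_1$. On $\mathcal G$, let $d$ be the length of the word of $A_N$. A retained cell of $Q_{s_{i-1}}$ has length at most $s_{i-1}$, so
\begin{equation}
\E[d\,\one_{\mathcal G}]\le\sum_{i=1}^Ns_{i-1}(n_i-n_{i-1})=2^{R_0}N(\zeta-1)+o(1).\label{eq:len}
\end{equation}
Put $u:=\log(\ell_0/\ell_N)$. Kraft's inequality gives $\E[2^{u-d}\one_{\mathcal G}]\le1$.

Let $\varphi(x):=\log\min\{\max\{x,a\},S\}$. On $\mathcal G$ we have $u=\varphi(\ell_0)-\varphi(\ell_N)$, and this difference always lies in $[0,\log(S/a)]$. Therefore
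\begin{equation}
\E[u\,\one_{\mathcal G}]=\int\big(\varphi(Sx)-\varphi(x)\big)\dd\Fb(x)+o(1)=\log S+o(1).\label{eq:ent}
\end{equation}
The last step holds because the integrand lies in $[0,\log S]$ and equals $\log S$ for $a\le x\le1$.

The function $f(v):=v+(2^{-v}-1)\log e$ is convex and nonnegative. With $v_0:=\log\log e-1$, direct calculation gives
\[
f(v_0)=f(v_0+1)<0.087,\qquad\int_{v_0}^{v_0+1}f(v)\dd v=\kappa.
\]
Let $V$ be the $1$-periodic function that equals $f$ on $[v_0,v_0+1]$. By convexity, $0\le V\le\min\{f,0.087\}$. Since $d$ is an integer, $f(d-u)\ge V(-u)$. Hence, by Kraft's inequality,
\begin{align}
\E[(d-u)\one_{\mathcal G}]&=\E[f(d-u)\one_{\mathcal G}]-(\log e)\,\E[(2^{u-d}-1)\one_{\mathcal G}]\nonumber\\
&\ge\E V(-u)-2\PP(\mathcal G^c).\label{eq:red}
\end{align}
For fixed $\ell_0$, the function $x\mapsto V(\log(x/\ell_0))\one\{1/2<x\le1\}$ has integral $\kappa$ with respect to $F_*$, and its total variation is below $0.35$. By \eqref{eq:cond},
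\[
\liminf_{K\to\infty}\E V(-u)\ge(1-\eta)\kappa-0.35\eta\ge\kappa-\eta/2.
\]
Combining this with \eqref{eq:len}--\eqref{eq:red} yields $2^{R_0}N(\zeta-1)-\log S\ge\kappa-\eta/2$. As $N\to\infty$, the first term tends to $2^{R_0}\ln S=2^\rho\log S$.
\end{IEEEproof}

This settles \cite[Conjecture 12]{li}.

\begin{cor}\label{cor:conj}
No asymptotically scale-invariant centered MRQ has $\Fb=F_*$.
\end{cor}
\begin{IEEEproof}
Such an MRQ would be admissible, with $\Fb(1)=1$ and $\rho=0$. Convergence at the single step $s=1$ gives an $L\ge1$ such that $\|F_{1,I}-F_*\|\le\kappa$ whenever $|I|\ge L$. So \eqref{eq:cond} holds with $\eta=\kappa$. The proof of Theorem \ref{thm:kraft} uses settledness only through \eqref{eq:cond}, and it gives the contradiction $0\ge\kappa/2$.
\end{IEEEproof}

The second bound does not assume $\Fb(1)=1$. It shows that a settled MRQ cannot keep its cell lengths within a factor of $2$. Define
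\[
g(z):=\min\{1,\operatorname{dist}(z,[-1,0])\},\qquad\Lambda:=\inf_{\lambda>0}\int g(\log(\lambda x))\dd\Fb(x).
\]

\begin{thm}\label{thm:leak}
There is an absolute constant $c_0>0$ such that every admissible $(L,1/20)$-settled MRQ, where $L\ge1$, satisfies $\Lambda\log(2L)\ge c_0$.
\end{thm}
\begin{IEEEproof}
Let $\chi(x):=\exp(2\pi\mathrm i\log x)$. We first show that any $a_1\ge a_2\ge\cdots\ge0$ with sum $1$ satisfy
\begin{equation}
\Big|\sum_ja_j(\chi(a_j)-1)\Big|\le C_2\sum_ja_j(1-2a_j)_+^2\label{eq:split}
\end{equation}
for an absolute constant $C_2$. The function $\phi(a):=a(\chi(a)-1)$, with $\phi(0):=0$, is Lipschitz on $[0,1]$ and vanishes at $0$, $1/2$ and $1$. So the left side is at most
\[
|\phi(a_2)+\phi(1-a_2)|+O\Big(\sum_{j\ge3}a_j\Big).
\]
For $j\ge3$ we have $a_j\le1/3$, and hence $a_j\le9a_j(1-2a_j)^2$. The function $\phi(a)+\phi(1-a)$ is Lipschitz and vanishes at $0$. Near $1/2$ it is smooth, and by symmetry both it and its derivative vanish at $1/2$. It is therefore $O(a(1-2a)^2)$ on $[0,1/2]$. This proves \eqref{eq:split}.

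Fix $\lambda,M>0$, and let $G(z):=\int_{-\infty}^zg(v)\one\{|v|\le M+2\}\dd v$. This function is bounded, continuous and non-decreasing. For $1\le i\le N$ put
\[
\alpha_i:=\ell_i/\ell_{i-1},\qquad z_i:=\log(\lambda\ell_{i-1}/s_i),\qquad B_i:=G(z_i)-G(z_i+\log\alpha_i)\ge0.
\]
For $0\le w\le1$, the integral of $g$ over any interval of length $1+w$ is at least $w^2/4$. If $\alpha_i<1/2$, then $-\log\alpha_i\ge1+(1-2\alpha_i)$. Hence
\begin{equation}
(1-2\alpha_i)_+^2\le4B_i\qquad\text{whenever }|z_i|\le M.\label{eq:B}
\end{equation}
Write $\Lambda_\lambda:=\int g(\log(\lambda x))\dd\Fb(x)$. Since $g$ is $1$-Lipschitz,
\begin{equation}
\lim_{K\to\infty}\E B_i=\int\big(G(\log(\lambda\zeta x))-G(\log(\lambda x))\big)\dd\Fb(x)\le(\Lambda_\lambda+\log\zeta)\log\zeta.\label{eq:EB}
\end{equation}

The event $\mathcal E_i:=\{|z_1|,\ldots,|z_i|\le M\}$ is determined by $A_{i-1}$. The telescoping sum
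\[
\sum_{i=1}^N\one_{\mathcal E_i}\,\chi(\ell_{i-1}/\ell_0)\,(\chi(\alpha_i)-1)
\]
equals $\chi(\ell_N/\ell_0)-1$ on $\mathcal E_N$, and always differs from it by at most $2$. Condition the $i$th term on $A_{i-1}$, apply \eqref{eq:split} to the fractions into which $A_{i-1}$ is divided, and use \eqref{eq:B}. This gives
\begin{equation}
\E\,\big|\E[\chi(\ell_N/\ell_0)\mid A_0]-1\big|\le4C_2\sum_{i=1}^N\E B_i+2\PP(\mathcal E_N^c).\label{eq:phase}
\end{equation}

We bound the left side from below, with $\eta=1/20$. The function that equals $\chi$ on $[1/2,1]$ and $1$ elsewhere has total variation $2\pi$ and integral $0$ with respect to $F_*$. When $\ell_0\ge L$, the conditional probability that $\ell_N\notin(1/2,1]$ is at most $2\eta$ by \eqref{eq:cond}. In that case $|\E[\chi(\ell_N)\mid A_0]|\le(2\pi+4)\eta<11\eta$. So the left side of \eqref{eq:phase} has limit inferior at least $(1-\eta)(1-11\eta)>0.4$.

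Let $K\to\infty$ and then $M\to\infty$, so that $\PP(\mathcal E_N^c)\to0$. By \eqref{eq:EB} and \eqref{eq:phase},
\[
0.4\le4C_2(\Lambda_\lambda+\log\zeta)\log S.
\]
Let $N\to\infty$ and take the infimum over $\lambda$.
\end{IEEEproof}

It follows that the exponent in \eqref{eq:main} has the right order.

\begin{cor}\label{cor:prefactor}
There are absolute constants $c_1,C_3>0$ with the following property. Let $0<\epsilon\le\delta\le1/40$, and let an admissible MRQ satisfy $\Fb(1/2-\delta)=0$, $\Fb(1)=1$ and $\|\Fb-F_*\|\le\epsilon$. If $P\ge1$ and $D(L)\le P(\log L)^8/L$ for all $L\ge2$, then $\log P\ge c_1/(\epsilon\delta)-C_3$.
\end{cor}
\begin{IEEEproof}
Taking $\lambda=1$ gives $\Lambda\le-\Fb(1/2)\log(1-2\delta)\le4\epsilon\delta$. Since $(\log L)^8=O(\sqrt L)$, we have $D(L)\le1/40$ at $L=C_4P^2$ for a large absolute constant $C_4$. The MRQ is then $(L,1/20)$-settled, and Theorem \ref{thm:leak} gives $\log(2C_4P^2)\ge c_0/(4\epsilon\delta)$.
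\end{IEEEproof}

Finally, we sharpen the bound $\Delta_p\ge0$. The test function below is the one in Li's proof of that bound, and we keep track of its slack.

\begin{cor}\label{cor:lp}
Fix $p>0$ and $0<\eta\le1/20$. The infimum of $\Delta_p$ over the admissible $(L,\eta)$-settled MRQs is $\Theta(1/\log L)$ as $L\to\infty$, with constants depending on $p$ and $\eta$.
\end{cor}
\begin{IEEEproof}
For the upper bound, use the MRQs in the proof of Theorem \ref{thm:sharp} with $b=2$. By \eqref{eq:limit} they have $\|\Fb-F_*\|=O(1/\log L)$, and $\Fb$ is supported in $[1/4,1]$. The formula for $\Delta_p$ gives $0$ at $F_*$, so $\Delta_p=O(1/\log L)$.

For the lower bound, note that $\Delta_p$, $\Lambda$ and \eqref{eq:li} are unchanged when $\Fb$ is rescaled. In comparing $\Delta_p$ with $\Lambda$ we may therefore assume $\int x^{-1}\dd\Fb=\log e$. We may also assume $\Delta_p<\infty$. Put
\[
\vartheta:=1-2^{-p},\qquad\psi(x):=\vartheta\log x+1-x^p,\qquad k:=\int_{1/2}^1\psi.
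\]
The function $\psi$ is strictly concave in $\log x$ and vanishes at $1/2$ and $1$. Write $\psi=\psi_+-\psi_-$ for its positive and negative parts. Direct integration shows that, for all $x>0$,
\[
x^{-1}\Big(k+\int_{1/2}^x\psi\Big)-\psi(x)=\frac p{p+1}\Big(\frac\vartheta x+x^p\Big)-\vartheta\log e=:\Psi(x).
\]
With $\psi_+$ in place of $\psi$, the left side has a nonnegative integral with respect to $\Fb$. This follows by integrating \eqref{eq:li} against $\psi_+$. Subtracting, we get
\[
\frac{\vartheta\log e}{p+1}\big(2^{p\Delta_p}-1\big)=\int\Psi\dd\Fb\ge\int q\dd\Fb,\qquad q(x):=\psi_-(x)-x^{-1}\int_{1/2}^x\psi_-.
\]
For $x\le1$ we have $q(x)\ge\psi_-(x)$. For $x>1$ the function $\psi_-$ is increasing, so $q(x)\ge\psi_-(x)/x$. Also $q(x)=\Psi(x)-2k/x\to\infty$ as $x\to\infty$. By strict concavity, $\psi_-(x)$ is at least a positive multiple of $\operatorname{dist}(\log x,[-1,0])$. Together these facts give $q(x)\ge c_p\,g(\log x)$ for some $c_p>0$. So $2^{p\Delta_p}-1$ is at least a positive multiple of $\Lambda$, and Theorem \ref{thm:leak} completes the proof.
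\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{li} C.~T. Li, ``Asymptotically scale-invariant multi-resolution quantization,'' arXiv:2006.01949, 2020.

\bibitem{ec} W.~H. Equitz and T.~M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~2, pp. 269--275, 1991.

\bibitem{brunk} H.~Brunk and N.~Farvardin, ``Fixed-rate successively refinable scalar quantizers,'' in \emph{Proc. Data Compression Conference}, 1996, pp. 250--259.

\bibitem{dw} S.~Dumitrescu and X.~Wu, ``Algorithms for optimal multi-resolution quantization,'' \emph{J. Algorithms}, vol.~50, no.~1, pp. 1--22, 2004.

\bibitem{sw} N.~Sarshar and X.~Wu, ``On $L_\infty$ properties of multiresolution scalar quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp. 5805--5810, 2010.

\bibitem{dbe} N.~G. de Bruijn and P.~Erd\H{o}s, ``Sequences of points on a circle,'' \emph{Proc. Kon. Ned. Akad. Wetensch.}, vol.~52, pp. 14--17, 1949.

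\bibitem{bbfj} J.-T. Brethouwer, A.~Buijsrogge, R.~Fokkink, and V.~Jandhyala, ``Finite stick-breaking sequences,'' arXiv:2610.05067, 2026.

\bibitem{cs} F.~Cl\'ement and S.~Steinerberger, ``Balanced stick breaking,'' arXiv:2511.14637, 2025.

\bibitem{korsky} S.~Korsky, ``A resolution of the de Bruijn--Erd\H{o}s consecutive-gap problem,'' arXiv:2609.07196, 2026.

\bibitem{kak} S.~Kakutani, ``A problem of equidistribution on the unit interval $[0,1]$,'' in \emph{Measure Theory (Oberwolfach, 1975)}. Springer, 1976, pp. 369--375.

\bibitem{di} M.~Drmota and M.~Infusino, ``On the discrepancy of some generalized Kakutani's sequences of partitions,'' \emph{Unif. Distrib. Theory}, vol.~7, pp. 75--104, 2012.

\bibitem{ss} Y.~Smilansky and Y.~Solomon, ``Multiscale substitution tilings,'' arXiv:2003.11735, 2020.

\bibitem{bass} R.~F. Bass, ``Skorokhod imbedding via stochastic integrals,'' in \emph{S\'eminaire de Probabilit\'es XVII}. Springer, 1983, pp. 221--224.

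\bibitem{ww} B.~Wang and R.~Wang, ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{J. Multivariate Anal.}, vol.~102, no.~10, pp. 1344--1360, 2011.

\bibitem{bf} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, pp. 1--8, 1981.

\bibitem{ds} B.~Doerr and A.~Srivastav, ``Multicolour discrepancies,'' \emph{Combin. Probab. Comput.}, vol.~12, pp. 365--399, 2003.

\bibitem{beck} J.~Beck, ``Balanced two-colorings of finite sets in the square I,'' \emph{Combinatorica}, vol.~1, pp. 327--335, 1981.

\bibitem{szp} W.~Szpankowski, ``Asymptotic average redundancy of Huffman (and other) block codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~7, pp. 2434--2443, 2000.
\end{thebibliography}

\end{document}
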